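# Stabilization of Feature-Subsampled CART by Pairwise Comparison: A Short Proof with a Corrected Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mei, Fan, Leng and Lv (2026) showed that greedy CART with feature subsampling balances its splits across the informative coordinates. The split proportions equalize, and the imbalance has exponential moments that stay bounded with depth. We give a short proof of this stabilization theorem, based on one ratio of binomial coefficients and one drift computation for a potential summed over pairs of coordinates. With three or more informative coordinates, we obtain a range of exponents strictly larger than the one originally stated. With two, we find the exact range, which shows that the original statement needs a correction. We also give brief, self-contained proofs of the accompanying risk bound and nonoptimality result.

## 1. Introduction

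A tree in a random forest (Breiman 2001) chooses each split greedily from a random subset of the features. The shape of its leaves therefore reflects two competing effects. Subsampling lets some coordinates fall behind by chance, and the greedy rule favors those coordinates when they reappear. Whether the leaves stay well proportioned determines how fast the bias decays with depth.

Mei, Fan, Leng and Lv (2026), hereafter MFLL, study this competition for population CART with midpoint splits. Their central result is a *stabilization theorem* (their Theorems 1 and 2 and Corollary 1). Let $W_n$ be the Euclidean distance from the informative split counts to perfect balance after $n$ informative splits. The theorem asserts that $W_n/n\to0$ almost surely, and that $\sup_n\mathbb E e^{\eta W_n}<\infty$ for $\eta$ in an explicit interval.

Their proof derives a negative drift for $W_n^2$ from a geometric inequality and transfers it to $W_n$. It then applies Hoeffding's lemma, treating large and small states separately. The almost-sure limit requires a second argument, based on the Robbins–Siegmund theorem.

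In this paper, we compare coordinates *two at a time*. Suppose that $m$ of the $d$ features are sampled at each node. A coordinate that is ahead of another is then at most
$$
\rho:=\frac{d-m}{d-1}
$$
times as likely to be split next. This fact gives a sum of exponentials of pairwise differences a geometric drift inequality that holds in every state. Both parts of the theorem follow from that inequality.

The paper makes three contributions.

- We prove the stabilization theorem in about a page, treating unequal signal strengths directly. The proof covers every exponent in the original interval for which the assertion is true.
- We show that the entire original interval is valid with at least three informative coordinates, and we determine the exact interval with two.
- We give short proofs of MFLL's forest risk bound and of their result that the greedy policy can be suboptimal for the ensemble.

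No result of MFLL is used in our proofs.

### 1.1. Related works

The split counts form a balanced allocation process in the sense of Azar et al. (1999), with coordinates as bins and splits as balls. Menshikov et al. (2013) prove positive recurrence of the centered loads when each ball joins the least loaded bin of a random set. Like MFLL, they use the Euclidean norm as a Lyapunov function. The passage from such a drift to exponential moments goes back to Hajek (1982).

Exponential potentials are a standard tool in this area. Peres et al. (2015) and Los and Sauerwald (2023) work with the *sum* of an overload potential and an underload potential. Their theorems cover far more general processes, but require a small exponent and a case analysis that trades one potential against the other. Our potential is, up to an additive constant, the *product* of the two.

Pairwise comparisons also have precedents. Redlich (2014, proof of Theorem 10) bounds the ratio of two bins' selection probabilities under the opposite rule, which prefers the fullest bin. Bansal and Feldheim (2021) apply a hyperbolic cosine to the difference between two loads. Our argument combines these ideas and sums over all pairs.

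In the risk bound, the use of binary expansions and leaf overlaps follows Biau (2012) and Klusowski (2021). The Poisson-kernel formulas, the marginal terminal cost, and the numerical example in Section 4 are due to MFLL.

Section 2 sets up the process, and Section 3 states the stabilization results. Section 4 treats the forest risk, and Section 5 discusses the scope of the method. The Supplementary Material contains the proofs; its Appendix A is the entire proof of the stabilization theorem.

## 2. Model and allocation process

### 2.1. The greedy policy

Let $S\subset[d]$ be the set of informative coordinates. Write $s:=|S|$, and assume $2\le s<d$ and $2\le m\le d$. The two lower bounds are equivalent to MFLL's nondegeneracy condition (their Assumption 3).

Along a branch, the *masks* $U_1,U_2,\dots$ are independent uniform $m$-subsets of $[d]$. At depth $t$, a coordinate $J_t\in U_t$ is split. The counts evolve by $N_t=N_{t-1}+e_{J_t}$, starting from $N_0=0$.

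Fix shifts $\theta\in\mathbb R^S$. If $U_t$ meets $S$, the greedy policy chooses
$$
J_t\in\operatorname*{argmin}_{j\in U_t\cap S}\,(N_{t-1,j}-\theta_j),
$$
breaking ties uniformly. Otherwise, it chooses $J_t$ uniformly from $U_t$. This is population CART under MFLL's Assumption 2.

### 2.2. Informative time

Let $K:=|U_1\cap S|$ and $q:=\mathbb P(K\ge1)$. The number $M_t$ of masks that meet $S$ up to depth $t$ is $\mathrm{Binomial}(t,q)$. Let $Z_n\in\mathbb N_0^S$ be the informative counts just after the $n$th such mask, and let $\mathcal F_n$ be the history at that time. Thus $N_{t,j}=Z_{M_t,j}$ for $j\in S$. Given $\mathcal F_n$, the next mask that meets $S$ is uniform among all such masks.

The imbalance is
$$
\Delta_n:=Z_n-\frac ns\mathbf 1,\qquad W_n:=\|\Delta_n\|_2 .
$$
We work with the shifted counts and their range,
$$
x_n:=Z_n-\theta,\qquad G_n:=\max_j x_{n,j}-\min_j x_{n,j}.
$$
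Let $P$ be the orthogonal projection that subtracts the mean of a vector, so that $\Delta_n=Px_n+P\theta$. Every entry of $x_n$ is within $G_n/2$ of the midrange. Hence
$$
\bigl|W_n-\|Px_n\|_2\bigr|\le\|\theta\|_2,
\qquad
\|Px_n\|_2\le\frac{\sqrt s}{2}\,G_n, \tag{1}
$$
and the second inequality is an equality when $s=2$.

## 3. Stabilization of the greedy policy

### 3.1. Pairwise comparison and drift

Let $p_{n,j}$ be the conditional probability, given $\mathcal F_n$, that the next informative split is on $j\in S$.

**Lemma 1 (Pairwise comparison).** *If $x_{n,i}>x_{n,j}$, then $p_{n,i}\le\rho\,p_{n,j}$.*

Lemma 1 says that a positive difference of two shifted counts is biased downward, whatever the other counts are. This suggests the potential
$$
\Lambda_n:=\sum_{i\ne j}\lambda^{x_{n,i}-x_{n,j}}\ \ge\ \lambda^{G_n},
$$
where $\lambda>1$ and the sum runs over ordered pairs in $S$.

**Proposition 1 (Bounded potential).** *For $1<\lambda<1/\rho$, with the convention $1/0=\infty$,*
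$$
\sup_{n\ge0}\mathbb E\Lambda_n\le\max\Bigl\{\Lambda_0,\ \frac{\lambda s(s-1)}{1-\lambda\rho}\Bigr\}.
$$

A single pair may barely move, since both of its members can be far ahead of the other coordinates. Summing over pairs removes this obstacle: the largest terms involve the coordinates that are furthest behind, and these are split most often.

### 3.2. Equalization and exponential compression

The next two theorems hold for arbitrary shifts $\theta$.

**Theorem 1 (Equalization).** *Almost surely, $W_n=O(\log n)$, and so $Z_n/n\to\mathbf 1/s$. Moreover, almost surely,*
$$
\frac{N_{t,j}}t\to\frac qs\quad(j\in S),
\qquad
\frac{N_{t,j}}t\to\frac{1-q}{d-s}\quad(j\notin S).
$$

MFLL state their exponential moment bound for $0<\eta<4c_*/a^2$, where
$$
a^2:=1-\frac1s,\qquad c_*:=\frac{\mathbb E[K-1\mid K\ge1]}{s(s-1)^{3/2}} .
$$

**Theorem 2 (Exponential compression).** *Let $\eta_0:=\dfrac{2}{\sqrt s}\log\dfrac1\rho\in(0,\infty]$.*

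*(i) For every $0<\eta<\eta_0$, we have $\sup_n\mathbb Ee^{\eta W_n}<\infty$.*

*(ii) If $s\ge3$, then $\eta_0>4c_*/a^2$.*

*(iii) If $s=2$ and $m<d$, then $\mathbb Ee^{\eta W_n}\to\infty$ for every $\eta\ge\eta_0$.*

Theorem 2 contains the original statement when $s\ge3$, and it is best possible when $s=2$. In the latter case, the original statement can fail. For $(d,s,m)=(6,2,4)$,
$$
\eta_0=\sqrt2\,\log(5/2)<1.3<12/7=4c_*/a^2. \tag{2}
$$

The discrepancy comes from one step in MFLL's proof, which bounds $W_{n+1}-W_n$ by $(W_{n+1}^2-W_n^2)/W_n$. That inequality is false when $0<W_{n+1}<W_n$. With the valid denominator $2W_n$, their argument reaches only $\eta<2c_*/a^2$. Thus parts (i) and (ii) also supply the missing half of the interval for $s\ge3$.

## 4. Statistical consequences under linear models

### 4.1. The forest risk bound

Let $Y=\mu(X)+\varepsilon$ with $\mu(x)=\sum_{j\in S}\beta_jx_j$ and $\beta_j\neq0$ on $S$. Here $X$ is uniform on $[0,1]^d$, and $\varepsilon$ is independent centered noise with variance $\sigma_0^2$. A midpoint split on $j\in S$ reduces impurity in proportion to $\beta_j^24^{-N_{t-1,j}}$, so population CART is the greedy policy with $\theta_j=\log_2|\beta_j|$.

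The forest averages $B$ independent trees of depth $\ell$, grown independently of an i.i.d. sample of size $n_0$. Each tree predicts the mean response in the leaf, or zero if the leaf is empty. The mean squared error (MSE) for $\mu$ is averaged over the trees, the sample, and an independent uniform test point.

For $0<r<1$, let $\Theta_1,\Theta_2,\dots$ be i.i.d. angles with the Poisson-kernel law characterized by $\mathbb Ee^{\mathrm ik\Theta_1}=r^{|k|/2}$ for $k\in\mathbb Z$. Following MFLL, define
$$
F_{\ell,r}(\alpha):=\mathbb E\bigl|1-\alpha+\alpha e^{\mathrm i\Theta_1}\bigr|^{2\ell},
\qquad
L_{\ell,k,r}(\pi):=\mathbb E\Bigl|\sum_{h=1}^k\pi_he^{\mathrm i\Theta_h}\Bigr|^{2\ell}.
$$
Let $\pi^{\rm pop}:=\bigl(q,\frac{1-q}{d-s},\dots,\frac{1-q}{d-s}\bigr)\in\mathbb R^{d-s+1}$ and $u:=2^{-1/s}$.

**Theorem 3 (Forest risk).** *Suppose that $C:=\sup_n\max_j\mathbb E\,4^{-\Delta_{n,j}}$ is finite. Then*
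$$
\begin{aligned}
\mathrm{MSE}\le{}&C\|\beta\|_2^2\Bigl[\frac{(1-q+qu^2)^\ell}{B}
+\frac{B-1}{B}(1-q+qu)^{2\ell}F_{\ell,u^2}\Bigl(\frac{qu}{1-q+qu}\Bigr)\Bigr]\\
&+6\sigma_0^2\frac{2^\ell}{n_0}\Bigl[\frac1B+\frac{B-1}{B}L_{\ell,d-s+1,1/2}(\pi^{\rm pop})\Bigr]
+3\|\beta\|_1^2(1-2^{-\ell})^{n_0}.
\end{aligned}
$$
*The constant $C$ is finite whenever $m\ge3d/4$.*

Theorem 3 implies MFLL's Theorem 4. Their moment assumption gives $C\le\sup_n\mathbb E4^{W_n}<\infty$, and their bound uses $L$ at $r=2^{-1/2}$, which is at least its value at $r=1/2$ (Appendix B.1). They verify the assumption for $s\in\{2,3\}$ and large $m/d$, whereas $m\ge3d/4$ suffices here for every $s$.

Their Assumption 4 also describes the moment condition as equivalent to a bound on a drift coefficient. We use the moment form, as their proof does. In example (2) with $\theta=0$, the drift form holds and the moment form fails.

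### 4.2. Nonoptimality for the ensemble objective

For a mask $U$, let $\mathcal A(U):=U\cap S$ if this set is nonempty, and $\mathcal A(U):=U$ otherwise. An *admissible* policy chooses $J_t\in\mathcal A(U_t)$, possibly at random, using the past and the current mask. Given real functions $\Phi$ and $\Psi$, the ensemble objective of a law $\nu$ for $N_\ell$ is
$$
\mathcal J(\nu):=\frac1B\int\Phi\,d\nu+\frac{B-1}{B}\iint\Psi\,d\nu\,d\nu .
$$
Its gradient at the greedy law $\nu^{\rm gr}$ is
$$
\Gamma(z):=\frac1B\Phi(z)+\frac{B-1}{B}\int\bigl\{\Psi(z,z')+\Psi(z',z)\bigr\}\,d\nu^{\rm gr}(z').
$$
Set $\mathcal V_\ell:=\Gamma$ and $\mathcal V_t(z):=\mathbb E\min_{k\in\mathcal A(U_1)}\mathcal V_{t+1}(z+e_k)$ for $t<\ell$.

**Theorem 4 (Nonoptimality).** *(i) Suppose that, for some $t<\ell$, the greedy action $J_{t+1}$ fails with positive probability to minimize $k\mapsto\mathcal V_{t+1}(N_t+e_k)$ over $\mathcal A(U_{t+1})$. Then $\nu^{\rm gr}$ is not a local minimizer of $\mathcal J$ among the laws of admissible policies.*

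*(ii) This occurs for $d=6$, $S=\{1,2\}$, $m=4$, $\ell=2$ and every $B\ge15$, with $\Psi(z,z')=\sum_{j\in S}4^{-\max\{z_j,z_j'\}}$ and $\Phi(z)=\Psi(z,z)$.*

Theorem 4 is MFLL's Bellman certificate together with their counterexample. The objective in (ii) is their leading noiseless risk for $\beta_1=\beta_2=1$. Our proof condenses their perturbation argument.

## 5. Discussions

The bound on the potential uses the greedy policy only through Lemma 1. It therefore applies to any allocation rule that satisfies that lemma for some $\rho<1$. It does not address MFLL's extension to policies for which only a Euclidean drift is known.

We do not claim that $\eta_0$ is the critical exponent when $s\ge3$. Both Lemma 1 and inequality (1) can be strict in that case, and we leave the exact value open.

---

# Supplementary Material

## Appendix A. Proofs of the stabilization results

We suppress the index $n$ in $x_{n,j}$ and $p_{n,j}$.

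### A.1. Proof of Lemma 1

We count masks. Let $R:=\{k\in S\setminus\{j\}:x_k<x_i\}$ and $h:=d-1-|R|$, so that $1\le h\le d-1$.

Coordinate $i$ can be chosen only if the mask contains $i$ and avoids $R\cup\{j\}$. There are $\binom{h-1}{m-1}$ such masks. Coordinate $j$ is certain to be chosen if the mask contains $j$ and avoids $R$. There are $\binom{h}{m-1}$ such masks. All masks that meet $S$ are equally likely, and
$$
\binom{h-1}{m-1}=\Bigl(1-\frac{m-1}{h}\Bigr)\binom{h}{m-1}\le\rho\binom{h}{m-1}.\qquad\blacksquare
$$

### A.2. Proof of Proposition 1

We compute the drift exactly. In one step, the term $\lambda^{x_i-x_j}$ is multiplied by $\lambda$ with probability $p_i$, divided by $\lambda$ with probability $p_j$, and otherwise unchanged. For every $\lambda>1$, therefore,
$$
\mathbb E[\Lambda_{n+1}-\Lambda_n\mid\mathcal F_n]
=\Bigl(1-\frac1\lambda\Bigr)\sum_{i\ne j}(\lambda p_i-p_j)\,\lambda^{x_i-x_j}. \tag{A.1}
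$$
For each pair, either $\lambda^{x_i-x_j}\le1$ or Lemma 1 applies. Hence $p_i\lambda^{x_i-x_j}\le p_i+\rho p_j\lambda^{x_i-x_j}$, and the sum in (A.1) is at most
$$
\lambda(s-1)-(1-\lambda\rho)\sum_jp_jy_j,
\qquad
y_j:=\sum_{i:\,i\ne j}\lambda^{x_i-x_j}=\lambda^{-x_j}\sum_i\lambda^{x_i}-1 .
$$
If $y_j>y_k$, then $x_j<x_k$, so $p_j\ge p_k$ by Lemma 1. Expanding $\sum_{j,k}(p_j-p_k)(y_j-y_k)\ge0$ gives Chebyshev's sum inequality, $\sum_jp_jy_j\ge\Lambda_n/s$. Consequently,
$$
\mathbb E\Lambda_{n+1}\le(1-\delta)\,\mathbb E\Lambda_n+\delta\,\frac{\lambda s(s-1)}{1-\lambda\rho},
\qquad
\delta:=\frac{(1-1/\lambda)(1-\lambda\rho)}{s}\in(0,1).
$$
The claim follows by induction on $n$. $\blacksquare$

### A.3. Proof of Theorem 1

Fix $\lambda\in(1,1/\rho)$. By Proposition 1, $\sum_{n\ge1}\lambda^{G_n}/n^2$ has finite mean, so it is finite almost surely. Thus $G_n=O(\log n)$, and (1) gives $W_n=O(\log n)$.

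For $j\in S$, combine $N_{t,j}=Z_{M_t,j}$ with the strong law $M_t/t\to q>0$. For $j\notin S$, the indicators $\mathbf 1\{J_t=j\}$ are i.i.d. with mean $(1-q)/(d-s)$, and the strong law applies directly. $\blacksquare$

### A.4. Proof of Theorem 2

*Part (i).* Take $\lambda:=e^{\eta\sqrt s/2}\in(1,1/\rho)$. By (1), $e^{\eta W_n}\le e^{\eta\|\theta\|_2}\Lambda_n$, and Proposition 1 applies.

*Part (ii).* We may assume $\rho>0$. A mask contains both of two given coordinates with probability $(1-\rho)m/d$. It contains at least one of them with probability $(1+\rho)m/d$, which is at most $q$. Since $(K-1)_+\le\binom K2$,
$$
\mathbb E[K-1\mid K\ge1]\le\frac1q\,\mathbb E\binom K2
\le\binom s2\frac{1-\rho}{1+\rho}
\le\frac{s(s-1)}4\log\frac1\rho .
$$
The last step is $\tanh v\le v$ at $v=\frac12\log(1/\rho)$. For $s\ge3$, it follows that
$$
\frac{4c_*}{a^2}=\frac{4\,\mathbb E[K-1\mid K\ge1]}{(s-1)^{5/2}}
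\le\frac12\Bigl(\frac s{s-1}\Bigr)^{3/2}\eta_0<\eta_0 .
$$

*Part (iii).* Take $\lambda:=1/\rho$ in (A.1). The two coefficients $\lambda p_i-p_j$ and $\lambda p_j-p_i$ add up to $\lambda-1$. If $x_i>x_j$, the counts in Section A.1 are exact and $h=d-1$, so the first coefficient vanishes. Whether or not there is a tie, we obtain
$$
\mathbb E[\Lambda_{n+1}-\Lambda_n\mid\mathcal F_n]=c\,\lambda^{-G_n}\ge c/\Lambda_n,
\qquad c:=(\lambda-1)^2/\lambda .
$$
Jensen's inequality gives $\mathbb E\Lambda_{n+1}\ge\mathbb E\Lambda_n+c/\mathbb E\Lambda_n$, which forces $\mathbb E\Lambda_n\to\infty$. Finally, the equality case of (1) gives
$$
e^{\eta_0W_n}\ge e^{-\eta_0\|\theta\|_2}\lambda^{G_n}\ge \tfrac12e^{-\eta_0\|\theta\|_2}\Lambda_n.\qquad\blacksquare
$$

## Appendix B. Proofs of the statistical results

### B.1. Proof of Theorem 3

We bound the risk in terms of the split counts and then replace the counts by the clock $M_\ell$.

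Let $X'$ be the test point, and let $N^b$ be the count vector of its leaf in tree $b$. For each value of $X'$, these vectors are i.i.d. copies of $N_\ell$. They are therefore independent of $X'$ and the sample.

Let $w_i^b$ be the weight of observation $i$ in tree $b$, and put $w_i:=B^{-1}\sum_bw_i^b$. The prediction error is
$$
\underbrace{\sum_iw_i\{\mu(X_i)-\mu(X')\}}_{T_1}
+\underbrace{\sum_iw_i\varepsilon_i}_{T_2}
-\underbrace{\Bigl(1-\sum_iw_i\Bigr)\mu(X')}_{T_3},
$$
so $\mathrm{MSE}\le3\,\mathbb E(T_1^2+T_2^2+T_3^2)$. The factor $1-\sum_iw_i\in[0,1]$ is the fraction of trees whose leaf is empty. Hence $\mathbb ET_3^2\le\|\beta\|_1^2(1-2^{-\ell})^{n_0}$.

**Step 1: Signal term.** Let $\zeta_{jk}$ be $+1$ or $-1$ according as the $k$th binary digit of $X'_j$ is $0$ or $1$. Let $\xi_{ijk}$ indicate that the $k$th digits of $X_{ij}$ and $X'_j$ differ. The arrays $\zeta$ and $\xi$ are independent, each has i.i.d. fair entries, and
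$$
T_1=\sum_{j\in S}\sum_{k\ge1}\beta_j2^{-k}\zeta_{jk}\sum_iw_i\xi_{ijk}.
$$
Observation $i$ lies in the leaf of tree $b$ exactly when $\xi_{ijk}=0$ for all $j\in[d]$ and $k\le N_j^b$. Thus the weights are functions of $\xi$ and the counts, and
$$
0\le\sum_iw_i\xi_{ijk}\le\frac1B\sum_b\mathbf 1\{k>N^b_j\}.
$$
Using the orthogonality of the signs and summing over $k$, we obtain
$$
\mathbb ET_1^2\le\frac1{3B^2}\sum_{b,b'}\sum_{j\in S}\beta_j^2\,\mathbb E\,4^{-\max\{N_j^b,N_j^{b'}\}}. \tag{B.1}
$$

**Step 2: Noise term.** Given the counts, $X_1$ lies in the leaves of both $b$ and $b'$ with probability
$$
2^{-\sum_j\max\{N_j^b,N_j^{b'}\}}=2^{-\ell-\|N^b-N^{b'}\|_1/2}.
$$
Conditionally on that event, each of $w_1^b$ and $w_1^{b'}$ has the law of $1/(H+1)$, where $H\sim\mathrm{Binomial}(n_0-1,2^{-\ell})$. The binomial theorem gives
$$
\mathbb E\frac1{(H+1)^2}\le\mathbb E\frac2{(H+1)(H+2)}\le\frac{2\cdot4^\ell}{n_0^2}.
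$$
By the Cauchy–Schwarz inequality,
$$
\mathbb ET_2^2=\sigma_0^2n_0\,\mathbb Ew_1^2
\le2\sigma_0^2\frac{2^\ell}{n_0}\cdot\frac1{B^2}\sum_{b,b'}\mathbb E\,2^{-\|N^b-N^{b'}\|_1/2}. \tag{B.2}
$$

**Step 3: Replacement by the clock.** Let $(N,M)$ and $(N',M')$ be independent copies of $(N_\ell,M_\ell)$. The masks that meet $S$ form an i.i.d. sequence independent of the depths at which they occur. Hence $(Z_n)$ is independent of $M$, and $\mathbb E[4^{-N_j}\mid M]\le Cu^{2M}$ for $j\in S$. Each expectation with $b=b'$ in (B.1) is therefore at most $C(1-q+qu^2)^\ell$.

For $b\ne b'$, condition on both clocks and keep only the count of the tree with the larger clock. This gives
$$
\mathbb E\,4^{-\max\{N_j,N_j'\}}\le C\,\mathbb E\bigl[u^{M+M'}u^{|M-M'|}\bigr]
=C\,\mathbb E\bigl|1-q+que^{\mathrm i\Theta_1}\bigr|^{2\ell},
$$
where $\Theta_1$ has parameter $r=u^2$. Factoring out $(1-q+qu)^{2\ell}$ produces the term involving $F$.

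For (B.2), merge the informative coordinates into $\widetilde N:=(M,(N_j)_{j\notin S})$, which is $\mathrm{Multinomial}(\ell,\pi^{\rm pop})$. The triangle inequality gives $\|N-N'\|_1\ge\|\widetilde N-\widetilde N'\|_1$. Applying $r^{|k|/2}=\mathbb Ee^{\mathrm ik\Theta_h}$ in each coordinate $h$ yields
$$
\mathbb E\,r^{\|\widetilde N-\widetilde N'\|_1/2}=L_{\ell,d-s+1,r}(\pi^{\rm pop}),
$$
which is nondecreasing in $r$. Taking $r=1/2$ finishes the proof of the risk bound.

**Step 4: Finiteness of $C$.** If $m\ge3d/4$, then
$$
\rho\le\frac{d}{4(d-1)}\le\frac{1+1/s}{4}<4^{1/s-1}.
$$
Since $-\Delta_{n,j}\le(1-1/s)G_n+\|\theta\|_2$, Proposition 1 with $\lambda=4^{1-1/s}$ shows that $C<\infty$. $\blacksquare$

### B.2. Proof of Theorem 4

*Part (i).* Let $\widetilde\nu$ be the terminal law of a policy that always takes a minimizing action in the recursion for $\mathcal V$. The sequence $\mathbb E\mathcal V_t(N_t)$ is constant under this policy. Under the greedy policy it is nondecreasing, with at least one strict increase. Hence
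$$
\int\Gamma\,d\widetilde\nu=\mathcal V_0(0)<\int\Gamma\,d\nu^{\rm gr}.
$$
Now follow the minimizing policy with probability $\epsilon$ and the greedy policy otherwise. The conditional action probabilities of this mixture define an admissible policy with terminal law $\nu_\epsilon=(1-\epsilon)\nu^{\rm gr}+\epsilon\widetilde\nu$. Since $\mathcal J$ is quadratic, for all small $\epsilon>0$,
$$
\mathcal J(\nu_\epsilon)-\mathcal J(\nu^{\rm gr})=\epsilon\int\Gamma\,d(\widetilde\nu-\nu^{\rm gr})+O(\epsilon^2)<0 .
$$

*Part (ii).* Of the 15 masks, one misses $S$, four meet it in $\{1\}$, four meet it in $\{2\}$, and six contain it. Under the greedy policy,
$$
\mathbb P(N_{2,2}<1)=\tfrac1{15}\cdot\tfrac8{15}+\tfrac7{15}\cdot\tfrac5{15}=\tfrac{43}{225},
\qquad
\mathbb P(N_{2,1}<2)=1-\tfrac7{15}\cdot\tfrac4{15}=\tfrac{197}{225}.
$$
The identity $4^{-v}=3\sum_{k>v}4^{-k}$ for integers $v$ gives
$$
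\Gamma(z)=3\sum_{j\in S}\sum_{k>z_j}4^{-k}\Bigl[\frac1B+\frac{2(B-1)}B\,\mathbb P(N_{2,j}<k)\Bigr].
$$
Therefore, for $B\ge15$,
$$
\Gamma(2e_1)-\Gamma(e_1+e_2)
=\frac9{16B}+\frac{2(B-1)}B\Bigl(\frac34\cdot\frac{43}{225}-\frac3{16}\cdot\frac{197}{225}\Bigr)
=\frac{29-2B}{48B}<0 .
$$
With positive probability, $J_1=1$ and $S\subset U_2$. On that event the greedy policy moves to $e_1+e_2$, although $2e_1$ is feasible. The hypothesis of (i) thus holds with $t=1$. $\blacksquare$
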